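\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\1}{\mathbf 1}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\op}{\mathrm{op}}

\title{Unconditional lower bounds for one-pass clustering\\ in moderate dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of clustering a mixture of $2K$ isotropic Gaussians in dimension $d=K$, at a polylogarithmic separation. About $K^2$ observations are information-theoretically sufficient, whereas Carpentier and Verzelen showed that low-degree polynomials need about $K^4$. We prove that the barrier $K^4$ holds, without any conjecture, for all algorithms that read the data once and keep about $Kd$ bits, whatever their running time. More generally, up to polylogarithmic factors, a one-pass algorithm with $s\lesssim Kd$ bits needs $K^5/\sqrt s$ observations to tell the mixture from a single Gaussian, to cluster better than a random guess, or to estimate the density. Our hard mixtures have opposite or nearly orthogonal means, and all but $o(K)$ of their groups have the same weight. The bound is attained for testing over this whole range of memory, and for clustering when $s$ is of order $Kd$.
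\end{abstract}

\section{Introduction}

Gaussian mixtures with many groups are a central example of a gap between statistics and computation \cite{LL22,EGV24,EGV25,CV26a}. The known barriers for clustering them mostly concern polynomials of the data. In this manuscript, we establish such a barrier for algorithms that are restricted only in what they can remember.

\paragraph{Set-up.} Given weights $w_1,\dots,w_K$ and vectors $\mu_1,\dots,\mu_K\in\R^d$, we observe
\begin{equation}\label{eq:model}
Y_i=\varepsilon_i\mu_{k^*(i)}+Z_i\ ,\qquad i=1,\dots,n\ .
\end{equation}
Here $k^*(i)$ has law $w$, $\varepsilon_i$ is a uniform sign, $Z_i\sim\N(0,I_d)$, and all these variables are independent. This is a mixture of $2K$ isotropic Gaussians. The $\mu_k$'s will be nearly orthogonal with norm close to $\Delta$, so that the separation is of order $\Delta$. In this introduction, $d=K$, $\Delta$ is polylogarithmic in $K$, and polylogarithmic factors are omitted.

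\subsection{State of the art}

\paragraph{Statistical and low-degree thresholds.} Without computational constraints, $n=dK=K^2$ observations suffice to cluster a balanced mixture \cite{EGV24}, and to estimate the density of any mixture of the form \eqref{eq:model} \cite{ABH20}. The spectral threshold is $n=dK^2=K^3$ \cite{EGV25}. Carpentier and Verzelen \cite{CV26a} found that the problem is harder still. When the weights are equal and the $\mu_k$'s form a random orthogonal basis, low-degree polynomials fail for $\Delta^2\lesssim (K/n^{1/4})\wedge\sqrt K$, that is, up to $n=K^4$. They later treated the regime $K\gg d$ \cite{CV26b,CV26c}. These results are evidence of hardness rather than bounds on general algorithms, and some forms of the low-degree conjecture are false \cite{HW21,BHJK25}.

\paragraph{Bounded memory.} Unconditional bounds become possible when the memory is limited \cite{SVW16,Raz18}. Dudeja and Hsu \cite{DH24} obtain such bounds for one non-Gaussian direction. They need a small signal-to-noise ratio, and even a formal substitution of our parameters would only give $ns\gtrsim K^5$ with $s$ bits. Garg, Hastings, Pabbaraju and Sharan \cite{GHPS26} consider one rare group with a sparse mean. For a group of weight $1/K$, their bound reads $ns\gtrsim K^{2.99}$. Both works allow several passes, but neither goes beyond $n=K^3$ once the algorithm is able to store $K$ means. Open questions on memory--sample trade-offs for Gaussian mixtures are raised in \cite{MST}.

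\subsection{Open problems and our contribution}

\paragraph{Open problems.} The results of \cite{CV26a} lead to two questions.
\begin{enumerate}
\item Can a procedure that is not a polynomial, such as online EM or stochastic gradient descent on a model with about $Kd$ parameters, cluster with much fewer than $K^4$ observations?
\item How much memory is needed to reach the sample size $K^4$?
\end{enumerate}

\paragraph{Main contribution.} We answer both questions for one-pass algorithms. We work over a class of nearly orthogonal, nearly balanced mixtures that contains those of \cite{CV26a}. For $s\lesssim K^2$, we construct a prior on this class that cannot be told from a single Gaussian with $s$ bits unless
\begin{equation}\label{eq:rate}
n\gtrsim K^5/\sqrt s\ .
\end{equation}
The same bound follows for clustering and for density estimation. Conversely, we give a test that attains \eqref{eq:rate}, and a clustering procedure with $s=K^2$ and $n=K^4$.

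Thus, when the memory has the size of the parameter, the one-pass sample complexity of clustering is $K^4$, exactly the low-degree threshold. With $K^{2-\epsilon}$ bits, this threshold is out of reach, even to decide whether two given points are in the same group.

Our prior is not exactly that of \cite{CV26a}. In particular, $o(K)$ of its groups are lighter than the others. Our bound also loses a power of $\Delta$, so it is only sharp at small separations. We return to these points in Section~\ref{sec:disc}.

\subsection{Bounded-memory framework}

A \emph{one-pass algorithm with $s$ bits} has a state $V_i\in\{0,1\}^s$. It starts from a fixed $V_0$ and sets $V_i=F_i(V_{i-1},Y_i)$, where the $F_i$'s are arbitrary measurable maps. Its output is a function of $V_n$. The maps and the output may depend on a random seed, which is independent of the data and is not counted in the memory. The running time is not restricted.

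\subsection{Further related literature}

Several ingredients of our proofs have precedents. Stopping the computation when the posterior becomes too concentrated is an idea of Raz \cite{Raz18}. Measuring the information on $Y_i$ given $V_{i-1}$ and a later state is due to Braverman, Garg and Woodruff \cite{BGW20}. Setting aside the few observations that the memory knows well is reminiscent of presampling \cite{Unr07}. Our test is a random projection, as in distributed testing \cite{ACT20}. Our clustering procedure is a noisy power method \cite{HP14} on the unfolded fourth moment, which is a standard object in tensor decomposition \cite{HSS19}.

\subsection{Organization of the manuscript}

Section~\ref{sec:main} states the results. Sections~\ref{sec:LB} and~\ref{sec:UB} describe the constructions, and Section~\ref{sec:disc} discusses what remains open. The proofs are in Sections~\ref{sec:kernel}--\ref{sec:proofUB}.

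\section{Model and main results}\label{sec:main}

\paragraph{Nearly orthogonal mixtures.} Write $L=\log K$ and $K_0=K-\lceil 10K/L\rceil$. The class $\mathcal C(K,\Delta)$ consists of the mixtures \eqref{eq:model} such that
\begin{itemize}
\item[(C1)] $w_1=\dots=w_{K_0}=\max_j w_j$;
\item[(C2)] $\big|\|\mu_j\|^2-\Delta^2\big|\le 2\Delta^2/L^2$ for all $j$, and $|\langle\mu_j,\mu_k\rangle|\le\Delta^2L^6/\sqrt K$ for $j\ne k$;
\item[(C3)] $\|\sum_jw_j\mu_j\mu_j^T\|_{\op}\le2\Delta^2L^{10}/K$.
\end{itemize}
We call \emph{main groups} the $2K_0$ groups with $j\le K_0$. The other groups have total weight $O(1/L)$. Let $m=\lfloor K/L^{10}\rfloor$, let $\Pi$ be the projection on the first $m$ coordinates, and define the null distribution
\[
P_{\mathrm{null}}=\N\big(0,\,I_d+\tfrac{\Delta^2}{m}\Pi\big)\ .
\]

\paragraph{Lower bound.} We write $\PP$ for the law of the data when the mixture is drawn from the prior of Section~\ref{sec:prior}. This prior is supported on $\mathcal C(K,\Delta)$ and does not depend on $n$ or $s$.

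\begin{theorem}\label{thm:LB}
There is a numerical constant $c$ such that the following holds for $d\ge K\ge c$ and $\Delta^2\ge c\log K$. Assume that $n,s\ge1$ satisfy
\begin{equation}\label{eq:cond}
n\le\frac{K^5}{\sqrt s}\Big(\Delta^2\vee\frac{s}{K^2}\Big)^{-c}\ .
\end{equation}
Then, for any one-pass algorithm with $s$ bits and any value of its seed, the laws of $V_n$ under $\PP$ and under $P_{\mathrm{null}}^{\otimes n}$ are within total variation distance $1/\log K$.
\end{theorem}

\begin{corollary}\label{cor}
Under the same assumptions, with a larger constant $c$, any one-pass algorithm with $s$ bits has the following two limitations.
\begin{itemize}
\item[(i)] Fix $i<n$ and let $x=\1\{k^*(i)=k^*(i+1)\}$. If the output is $\hat x\in\{0,1\}$, then
\[
\big|\PP(\hat x=1\mid x=1)-\PP(\hat x=1\mid x=0)\big|\le c/\log K\ .
\]
\item[(ii)] If the output is a distribution on $\R^d$, it is within total variation distance $1/4$ of the mixture with probability less than $1/2$.
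\end{itemize}
\end{corollary}

For $i=1$, $x$ is the functional studied in \cite{CV26a}. The case $i=n-1$ covers procedures that learn a labelling rule and then apply it to new points. When $\Delta=K^{o(1)}$ and $s\le K^{2+o(1)}$, all these tasks thus require $n\ge K^{4-o(1)}$.

\paragraph{Matching upper bounds.}
\begin{theorem}\label{thm:UB}
There is a numerical constant $c$ such that the following holds for $d=K$ and $c\log K\le\Delta^2\le K$, uniformly over $\mathcal C(K,\Delta)$ as $K\to\infty$.
\begin{itemize}
\item[(i)] If $L^c\le s\le K^3$ and $n\ge L^cK^5/\sqrt s$, a one-pass test with $s$ bits distinguishes the mixture from $P_{\mathrm{null}}$ with error probabilities $o(1)$.
\item[(ii)] If $s\ge L^cK^2$ and $n\ge L^cK^4$, a one-pass algorithm with $s$ bits outputs, with probability $1-o(1)$, a labelling rule with the following property. Up to a permutation of the labels, it mislabels a new observation from any main group with probability at most $K^{-10}$.
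\end{itemize}
\end{theorem}

\section{Proof overview for the lower bound}\label{sec:LB}

From now on, $C$ denotes numerical constants, $K$ and $m$ are large, and $\gamma$ is the standard Gaussian measure on $\R^m$. We write $\N(\pm\mu,\Sigma)=\frac12\N(\mu,\Sigma)+\frac12\N(-\mu,\Sigma)$.

\subsection{Construction of the prior}\label{sec:prior}

We extract the pairs of groups from a Gaussian one at a time, keeping the covariance fixed. The next lemma provides a law for the directions that also keeps the fourth moment fixed on average.

\begin{lemma}\label{lem:pi}
Let $m^{-2}\le q\le1/(8m)$. There is $r\in[\sqrt m,m/2]$ such that the law $\pi_q$ of $z\sim\gamma$ given $\big|\|z\|^2-m-2\big|\le r$ satisfies $\pi_q\le C\gamma$ and
\begin{equation}\label{eq:pi}
\E_{\pi_q}\big[z_1^4-6z_1^2+3+3q(z_1^2-1)^2\big]=0\ .
\end{equation}
\end{lemma}

For $j\le K$, define
\[
p_j=\frac1{(K_0+1-j)_++K/L^2}\ ,\qquad q_j=\frac{p_j}{1-p_j}\ .
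\]
Start from $W_1=1$ and $\Sigma_1=\frac{\Delta^2}mI_m$. At step $j$, draw $z^{(j)}\sim\pi_{q_j}$ independently of the past, and set
\begin{equation}\label{eq:rec}
\mu_j=\Sigma_j^{1/2}z^{(j)}\ ,\quad w_j=p_jW_j\ ,\quad W_{j+1}=(1-p_j)W_j\ ,\quad\Sigma_{j+1}=\frac{\Sigma_j-p_j\mu_j\mu_j^T}{1-p_j}\ .
\end{equation}
The matrices $\Sigma_j$ are positive definite because $p_j\|z^{(j)}\|^2<1$. The weights are deterministic and satisfy (C1), and $W_{K+1}\le K^{-10}$.

\begin{lemma}\label{lem:prior}
With probability at least $1-1/K$, (C2) holds and $\|\Sigma_j-\Sigma_1\|_{\op}\le\Delta^2/(mL^2)$ for all $j$.
\end{lemma}

The prior is obtained by conditioning on this event, dividing the weights by $1-W_{K+1}$, and embedding $\R^m$ in $\R^d$. Before normalization, $\sum_jw_j\mu_j\mu_j^T=\Sigma_1-W_{K+1}\Sigma_{K+1}$, which gives (C3).

\subsection{Extraction of one pair}

Step $j$ replaces $\N(0,I+\Sigma_j)$ by $p_j\N(\pm\mu_j,I)+(1-p_j)\N(0,I+\Sigma_{j+1})$. Drop the index $j$, multiply the observations by $(I+\Sigma)^{-1/2}$, and put $R=\Sigma^{1/2}(I+\Sigma)^{-1/2}$. The first law becomes $\gamma$. The second has density $1+p\xi_z$ with respect to $\gamma$, where
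\begin{equation}\label{eq:xi}
\xi_z=\ell_z-1+\frac{\beta_z-1}{q}\ ,\qquad\ell_z=\frac{d\N(\pm Rz,I-R^2)}{d\gamma}\ ,\qquad\beta_z=\frac{d\N\big(0,I-qR(zz^T-I)R\big)}{d\gamma}\ .
\end{equation}
These definitions make sense for all $\|z\|^2\le2m$.

\begin{proposition}\label{prop}
There is a numerical constant $c_1$ such that the following holds for $m\ge c_1$. Let $m^{-2}\le q\le1/(8m)$ and $p=q/(1+q)$. Let $R$ be symmetric with $\frac{\Delta^2}{3m}I\preceq R^2\preceq\frac{2\Delta^2}mI$. Assume that $n,s\ge1$ and $\Gamma$ satisfy
\[
\log(mn)\le\Delta^2\le\Gamma\le m^{1/c_1}\ ,\qquad\frac{ps}m\le\Gamma\ ,\qquad\frac{p\sqrt{ns}}{m^2}\le\Gamma^{-49}\ .
\]
Under $\Q$, let the $Y_i$'s be i.i.d.\ with law $\gamma$. Under $\PP_1$, draw $z\sim\pi_q$ and let them be i.i.d.\ with law $(1+p\xi_z)\gamma$. Then any one-pass algorithm with $s$ bits satisfies
\begin{equation}\label{eq:prop}
\TV\big(\PP_1(V_n\in\cdot),\Q(V_n\in\cdot)\big)\le\Gamma^{88}\,\frac{p\sqrt n}{m^2}\Big(\frac{p\sqrt{ns}}{m^2}+\frac{ps}m+\frac1m\Big)+\frac1{m^2}\ .
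\end{equation}
\end{proposition}

For $p\approx1/K$ and $m\approx K$, the first term is $n\sqrt s/K^6$. Summing over the $K$ steps gives \eqref{eq:rate}.

\paragraph{Proof idea.} The Hermite expansion of $\xi_z$ starts at degree four. Hence, if the memory holds a small amount $\iota$ of information on $Y_i$, this observation moves the posterior of $z$ by about $p\sqrt\iota/m^2$. These amounts add up to about $s$, so the total move is about $p\sqrt{ns}/m^2$.

This argument fails for the observations that are stored almost entirely. When $s\ge Kd$, some of those do come from the hidden pair, and their effect on the posterior is not small. We therefore keep their likelihood factors as they are, and expand only in the other observations. As distinct observations are nearly orthogonal, the stored ones do not amplify the effect of the others much. Finally, we stop the expansion at a logarithmic order and use its partial sum as a ceiling for the posterior. The mass removed by the ceiling is at most the first omitted term.

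\section{Proof overview for the upper bound}\label{sec:UB}

Let $H_r$ be the Hermite tensor of order $r$, so that $\E H_r(\mu+Z)=\mu^{\otimes r}$. In particular, $\E H_4(Y_1)=\sum_jw_j\mu_j^{\otimes4}$. The test stores about $s$ random coordinates of the empirical version of this tensor.

For clustering, write $u_j=\mu_j/\|\mu_j\|$, $A_j=u_ju_j^T$ and $\omega_j=w_j\|\mu_j\|^4/(w_1\Delta^4)$. Contracting two indices of $H_4$ with a matrix $G$ defines the operator
\[
\mathcal MG=\frac{\E H_4(Y_1)[G]}{w_1\Delta^4}=\sum_j\omega_j\langle A_j,G\rangle A_j\ .
\]
It can be estimated from a fresh batch while storing only two matrices. A few power iterations from a Gaussian matrix produce a random combination of the $A_j$'s. Polylogarithmically many such combinations determine the main directions.

\section{Discussions}\label{sec:disc}

\paragraph{Larger separation or memory.} We have not optimized the exponent $c$ in \eqref{eq:cond}. Theorem~\ref{thm:LB} does not recover the factor $\Delta^{-8}$ in the threshold $K^4/\Delta^8$ of \cite{CV26a}, and it deteriorates when $s$ is polynomially larger than $K^2$. Some deterioration is unavoidable, since about $K^3$ bits can hold $K^2$ observations.

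\paragraph{Exactly equal weights.} With equal weights and a fixed covariance, the last pair of means is determined by the others, and our step-by-step argument breaks down. The light groups avoid this by exhausting the Gaussian remainder gradually. We do not know whether Theorem~\ref{thm:LB} holds for the exact prior of \cite{CV26a}.

\paragraph{Other open problems.} Our proof does not cover several passes over the same data. For $s\ll K^2$, we only show that \eqref{eq:rate} is sharp for testing, and clustering may require more observations. Finally, Theorem~\ref{thm:UB} bounds the memory and the sample size, but not the running time.

\section{Properties of the likelihood ratio}\label{sec:kernel}

In this section and the next, we work under the assumptions of Proposition~\ref{prop}. We write
\[
\pi=\pi_q\ ,\quad\rho^2=2\Delta^2/m\ ,\quad\sigma^2=\mathrm{tr}R^2\ ,\quad\eta=m^{-1/4}\ ,\quad\tau=\tau(z,y)=\langle Rz,y\rangle\ .
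\]
As $c_1$ is large, each fixed power of $\Gamma$ below is negligible compared to $m^{1/100}$. The norm of $L^a(\gamma)$ is $\|\cdot\|_a$, and $a'=a/(a-1)$. We use that $\|\langle\Phi,H_r\rangle\|_2\le\sqrt{r!}\|\Phi\|_F$. We also use hypercontractivity \cite{Jan97}: $\|P\|_a\le a^{r/2}\|P\|_2$ for $a\ge2$ and any polynomial $P$ of degree $r$.

\begin{lemma}\label{lem:hyper}
Let $a,b\ge2$ be such that $\vartheta=ab\rho^2\le1/2$, and let $\bar\gamma$ be the restriction of $\gamma$ to $\{\|z\|^2\le2m\}$. For any bounded function $\psi$,
\[
\Big\|\int\psi\xi_z\,d\gamma\Big\|_{L^b(\bar\gamma)}\le C\vartheta^2\|\psi\|_{a'}\ ,\qquad\Big\|\int\psi\ell_z\,d\gamma\Big\|_{L^b(\bar\gamma)}\le2\|\psi\|_{a'}\ .
\]
Moreover, $\|\int\xi_z\,\pi(dz)\|_2\le C\rho^6$.
\end{lemma}

\begin{proof}
The Hermite expansions of the two densities are
\[
\ell_z=\sum_{k\ge0}\frac{\langle R^{\otimes2k}H_{2k}(z),H_{2k}\rangle}{(2k)!}\ ,\qquad\frac{\beta_z-1}q=\sum_{k\ge1}\frac{(-1)^kq^{k-1}}{2^kk!}\big\langle R^{\otimes 2k}(zz^T-I)^{\otimes k},H_{2k}\big\rangle\ .
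\]
The two terms with $k=1$ cancel in $\xi_z$. By duality and hypercontractivity, $\|\int\psi H_{2k}d\gamma\|_F\le\sqrt{(2k)!}\,a^k\|\psi\|_{a'}$. Hence the $k$-th term of $\ell_z$ contributes at most $\vartheta^k\|\psi\|_{a'}$.

For the second series, let $P(z)=\langle\Phi,(zz^T-I)^{\otimes k}\rangle$ with $\|\Phi\|_F=1$. On the support of $\bar\gamma$, we have $|P|\le(2m)^k$. Besides, a partial trace multiplies the Frobenius norm by at most $\sqrt m$. Thus $P=\sum_{J\subset[k]}\pm\langle\Phi_J,z^{\otimes2|J|}\rangle$ with $\|\Phi_J\|_F\le m^{(k-|J|)/2}$, and Wick's formula gives $\|\langle\Phi',z^{\otimes2j}\rangle\|_2\le(4j\sqrt m)^j\|\Phi'\|_F$. It follows that $\|P\|_b\le(5kb\sqrt m)^k$. For $k\ge2$, the two bounds combine into
\[
\|P\|_{L^b(\bar\gamma)}\le(2m)^{k-2}(5kb\sqrt m)^2\ .
\]
Since $2qm\le1$ and $\sqrt{(2k)!}\le2^kk!$, the $k$-th term contributes at most $25k^2\vartheta^k\|\psi\|_{a'}$. Summing over $k$ proves the first two claims.

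In $\int\xi_z\pi(dz)$, the terms with $k=2$ involve a rotation-invariant tensor. Its symmetric part is determined by its $(1,1,1,1)$ entry, which vanishes by \eqref{eq:pi}. The terms with $k\ge3$ are bounded as above, with $a=b=2$.
\end{proof}

On typical pairs, $\xi_z(y)$ is almost a function of $\tau$ alone. Define
\[
\lambda(\tau)=e^{-\sigma^2/2}\cosh\tau\ ,\qquad\zeta(\tau)=\lambda(\tau)-1-(\tau^2-\sigma^2)/2\ .
\]
For $k\in\{1,2\}$, we say that $(z,y)$ is \emph{$k$-regular} if
\[
\|z\|^2\vee\|y\|^2\le2m\ ,\qquad\big|\|Rz\|^2-\sigma^2\big|\vee\big|\|Ry\|^2-\sigma^2\big|\le k\eta\ ,\qquad|\tau|\le k\Gamma^2\ .
\]

\begin{lemma}\label{lem:ridge}
There is a numerical constant $C_0$ such that, for any $2$-regular pair,
\[
|\ell_z(y)-\lambda(\tau)|\le C_0\eta\lambda(\tau)\ ,\qquad|\xi_z(y)-\zeta(\tau)|\le C_0\eta(1+\lambda(\tau))\ .
\]
Under $\PP_1$, the pair $(z,Y_1)$ is $1$-regular with probability at least $1-e^{-\Gamma^2}$.
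\end{lemma}

\begin{proof}
The log-density of $\N(Rz,I-R^2)$ with respect to $\gamma$ is $\tau+\frac12(\sigma^2-\|Ry\|^2-\|Rz\|^2)+O(m\rho^3)$. This gives the first bound. With $A=-qR(zz^T-I)R$, we have
\[
\log\beta_z(y)=\tfrac12(y^TAy-\mathrm{tr}A)+O(\|A\|_F^2+\|Ay\|^2)=-\tfrac q2\big(\tau^2-\sigma^2+O(\eta)\big)+O(q^2\Gamma^5)\ ,
\]
which gives the second. Finally, $\pi\le C\gamma$. Given $z$, the law of $Y_1$ is a mixture of Gaussians with means $\pm Rz$ or $0$, and with covariances within $\rho^2$ of $I$ in operator norm. By Gaussian concentration, the conditions on the norms fail with probability at most $Ce^{-\sqrt m/(C\Gamma^2)}$. The condition on $\tau$ fails with probability at most $2e^{-\Gamma^3/C}$.
\end{proof}

\section{Proof of Proposition~\ref{prop}}\label{sec:proofprop}

By convexity, we may assume that the algorithm is deterministic. Expectations are under $\Q$ unless stated otherwise, and we ignore the states of probability zero. Let $a_0\in(m^{9/10}/2,m^{9/10}]$ and $a_1\in(m/(2\Gamma^7),m/\Gamma^7]$ be powers of two. Set
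\begin{gather*}
M=\lceil4\log(mn)\rceil\le5\Gamma\ ,\qquad S=s+\Gamma^{18}\ ,\qquad\theta=\Gamma^{39}/m^2\ ,\qquad p'=p\Gamma^4\le1/4\ ,\\
\alpha=2p\theta\sqrt{nS}+\frac{15pS}{\Gamma^2m}\ ,\qquad\kappa=\frac{12\Gamma^{11}pS}m\ .
\end{gather*}
The assumptions give $\alpha\le1/e$, but $\kappa$ may be large.

\subsection{Step 1: truncation of the likelihood ratio}

Let $\Theta_z(y)=(1+p\xi_z(y))\1\{(z,y)\text{ is $1$-regular}\}$ and
\[
\chi(\tau)=1+\Gamma^{-4}\big[\zeta(\tau)+C_0\eta(1+\lambda(\tau))\big]\1\{|\tau|\le\Gamma^2\}\ .
\]
Then $0\le\chi\le e^{\Gamma^2}$. By Lemma~\ref{lem:ridge}, all pairs $(z,y)$ satisfy
\begin{equation}\label{eq:dom}
\Theta_z(y)\le1-p'+p'\chi(\tau)\le e^{\Gamma^2}\ .
\end{equation}
For a bounded probability density $\phi$ with respect to $\gamma$, define
\[
\iota(\phi)=\int(\phi\log\phi-\phi+1)\,d\gamma\ ,\qquad f_\phi(z)=\Big(\int\phi\,\1\{\phi\le e^{a_1}\}(\Theta_z-1)\,d\gamma\Big)_+\ .
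\]
Thus $\iota(\phi)$ is the Kullback--Leibler divergence to $\gamma$. Its integrand is nonnegative, so that
\begin{equation}\label{eq:tail}
\int\phi\,\1\{\phi>e^a\}\,d\gamma\le2\iota(\phi)/a\qquad\text{for }a\ge2\ .
\end{equation}

\subsection{Step 2: the record of stored observations}

Let $B_1,\dots,B_n$ be independent Bernoulli variables with parameter $p'$, independent of the data. Fix a terminal time $t$. We define records $\mathcal R_i$ backwards, starting from $\mathcal R_t=V_t$. Given $\mathcal R_i$, we proceed as follows.
\begin{itemize}
\item Let $\phi_i$ be the conditional density of $Y_i$ given $(V_{i-1},\mathcal R_i)$. Put $\iota_i=\iota(\phi_i)$ and $D_i=\1\{\phi_i(Y_i)>e^{a_1}\}$.
\item If $B_iD_i=1$, we say that $i$ is \emph{recorded}, and $\mathcal R_{i-1}$ is $\mathcal R_i$ with $(i,Y_i)$ appended. Otherwise, $\mathcal R_{i-1}=\mathcal R_i$.
\end{itemize}
By induction, $\mathcal R_i$ is a function of $V_i$ and of $(Y_l,B_l)_{l>i}$. Hence $\phi_i$ exists and is bounded, and it is also the conditional density of $Y_i$ given $(Y_{<i},\mathcal R_i)$.

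We call a state $v$ \emph{rare} at time $t$ if $\Q(V_t=v)<e^{-S}$. The rare states have total probability at most $e^{-\Gamma^{18}}$.

\begin{lemma}\label{lem:budget}
If $v$ is not rare, then $\sum_{i\le t}\E[\iota_i\mid V_t=v]\le3S$. Given $V_t=v$, the expected number of recorded indices is at most $\kappa$.
\end{lemma}

\begin{proof}
We work conditionally on $V_t=v$. Let $J_i$ be the expected divergence to $\gamma^{\otimes i}$ of the law of $Y_{\le i}$ given $\mathcal R_i$. Then $J_0=0$ and $J_t\le S$. The chain rule gives
\[
\E\iota_i=J_i-J_{i-1}+I(Y_{<i};\mathcal R_{i-1}\mid\mathcal R_i)\ .
\]
The record only changes when $B_i=1$, and the change is then a function of $(Y_i,D_i)$. The mutual information above is therefore at most
\[
p'\big[I(Y_{<i};Y_i\mid\mathcal R_i)+H(D_i)\big]\le p'\big[\E\iota_i+(1+\log n)\E D_i+1/n\big]\ .
\]
By \eqref{eq:tail}, $\E D_i\le2\E\iota_i/a_1$, so this is at most $p'(2\E\iota_i+1/n)$. Summing over $i$ and using $p'\le1/4$ gives $\sum_i\E\iota_i\le2S+1$. The expected number of recorded indices is $p'\sum_i\E D_i\le6p'S/a_1\le\kappa$.
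\end{proof}

\subsection{Step 3: a ceiling for the posterior}

For the terminal time $t$, let $\Psi_i(z)$ be the product of $\chi(\tau(z,Y_l))$ over the recorded indices $l\in(i,t]$. Let $O_i$ be the event that there are fewer than $\Gamma^{13}$ such indices. For a nonnegative family $g=(g_t(v,z))_{0\le t\le n}$, define
\begin{align*}
\mathcal A_t(v,z)&=\E\big[\Psi_0\1_{O_0}\mid V_t=v\big]\ ,\\
(\mathcal Dg)_t(v,z)&=\sum_{i\le t}\E\Big[g_{i-1}(V_{i-1},z)\big(\Psi_i\1_{O_i}f_{\phi_i}+\Psi_{i-1}\1_{O_i\setminus O_{i-1}}\big)\,\Big|\,V_t=v\Big]\ .
\end{align*}
The operator $\mathcal D$ is linear and monotone. Our ceiling is $\mathcal E=\sum_{k<M}\mathcal D^k\mathcal A$. Starting from $\Lambda_0=1$, we define
\[
\Lambda_t^-(v,z)=\E\big[\Lambda_{t-1}(V_{t-1},z)\Theta_z(Y_t)\mid V_t=v\big]\ ,\qquad\Lambda_t=\Lambda^-_t\wedge\mathcal E_t\ .
\]
By induction, $\Lambda_t$ is at most the density of $(V_t,z)$ under $\PP_1$ with respect to $\Q\otimes\pi$.

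\begin{lemma}\label{lem:ceiling}
We have $\Lambda_t^--\Lambda_t\le(\mathcal D^M\mathcal A)_t$.
\end{lemma}

\begin{proof}
Given $V_i$, the record $\mathcal R_i$ is independent of $Y_{\le i}$. Hence
\[
\E[\Lambda_i^-\Psi_i\1_{O_i}\mid V_t]=\E[\Lambda_{i-1}\Psi_i\1_{O_i}\Theta_z(Y_i)\mid V_t]\ .
\]
By \eqref{eq:dom},
\[
\Theta_z(Y_i)\le\big[1+p'D_i\big(\chi(\tau(z,Y_i))-1\big)\big]+(1-D_i)(\Theta_z(Y_i)-1)\ .
\]
The bracket times $\Psi_i$ is the average of $\Psi_{i-1}$ over $B_i$. Given $(V_{i-1},\mathcal R_i)$, the expectation of the other term is at most $f_{\phi_i}$. Therefore
\[
\E[\Lambda_i^-\Psi_i\1_{O_i}\mid V_t]\le\E[\Lambda_{i-1}\Psi_{i-1}\1_{O_{i-1}}\mid V_t]+\E\big[\Lambda_{i-1}\big(\Psi_i\1_{O_i}f_{\phi_i}+\Psi_{i-1}\1_{O_i\setminus O_{i-1}}\big)\mid V_t\big]\ .
\]
We apply this for $i=t,\dots,1$ and use $\Lambda\le\Lambda^-$. This yields $\Lambda^-\le\mathcal A+\mathcal D\Lambda\le\mathcal A+\mathcal D\mathcal E=\mathcal E+\mathcal D^M\mathcal A$.
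\end{proof}

\subsection{Step 4: effect of the stored observations on the others}

We say that $y_1,\dots,y_N$ are \emph{typical} if $|\langle Ry_k,Ry_l\rangle-\sigma^2\1_{k=l}|\le\eta$ for all $k,l$. A point $y$ is \emph{compatible} with them if $|\langle Ry,Ry_l\rangle|\le\eta$ for all $l$.

\begin{lemma}\label{lem:cost}
Let $y_1,\dots,y_N$ be typical, with $0\le N\le\Gamma^{15}$, and let $\Psi(z)=\prod_l\chi(\tau(z,y_l))$. Then $\int\Psi d\gamma\le2$. Let $\phi$ be a bounded density that gives mass at most $e^{-\Gamma^{18}}$ to the incompatible points, and let $\iota=\iota(\phi)$. Then
\[
\Big(\int\Psi f_\phi^M\,d\pi\Big)^{1/M}\le\mathfrak c(\iota):=p\theta\sqrt\iota+\frac{p\iota}{\Gamma^2m}+e^{-\Gamma^{17}}\ .
\]
\end{lemma}

\begin{proof}
Under $\gamma$, the vector $(\tau(z,y_l))_l$ is Gaussian, and the eigenvalues of its covariance are within $N\eta$ of $\sigma^2$. Its density is thus at most $e^{CN^2\eta}$ times that of $\N(0,(\sigma^2+N\eta)I)$. For $\tau\sim\N(0,\sigma^2+N\eta)$, we have $\E\zeta(\tau)=e^{N\eta/2}-1-N\eta/2$. As $-\zeta\le1+\tau^2/2$, the truncation at $\Gamma^2$ adds at most $\eta$. So $\E\chi(\tau)\le1+CN\eta$ when $N\ge1$, and $\int\Psi d\gamma\le e^{CN^2\eta}\le2$.

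\emph{Slices of $\phi$.} Put $\psi_0=\phi\1\{\phi\le e^2\}-1$, and $\psi_a=\phi\1\{e^a<\phi\le e^{2a}\}$ for $a=2,4,\dots,a_1/2$. Comparing $\psi_0^2$ with the integrand of $\iota$ gives $\|\psi_0\|_2\le C\sqrt\iota$. We also have $\|\psi_a\|_{a'}\le e^2\|\psi_a\|_1^{1-1/a}$. Distinguishing whether $\|\psi_a\|_1\ge e^{-a}$ or not, we deduce from \eqref{eq:tail} that
\begin{equation}\label{eq:slice}
\|\psi_a\|_{a'}\le C\big(\iota/a+e^{-a/2}\sqrt\iota\big)\ .
\end{equation}
Since $\Theta_z-1\le p\xi_z$ and $\int\xi_zd\gamma=0$, we have $f_\phi\le f^{\mathrm{lo}}+f^{\mathrm{hi}}$, where
\[
f^{\mathrm{lo}}=p\Big|\int\Big(\psi_0+\sum_{2\le a<a_0}\psi_a\Big)\xi_z\,d\gamma\Big|\ ,\qquad f^{\mathrm{hi}}=\Big(\int\sum_{a\ge a_0}\psi_a\,(\Theta_z-1)\,d\gamma\Big)_+\ .
\]

\emph{Low slices.} Let $r=\Gamma^{17}$. As $\Psi\le e^r$, we have $\|\Psi\|_{r'}\le2e$. We apply H\"older's inequality, Lemma~\ref{lem:hyper} with $b=Mr$, and \eqref{eq:slice}. This gives
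\[
\Big(\int\Psi(f^{\mathrm{lo}})^Md\pi\Big)^{1/M}\le C\|f^{\mathrm{lo}}\|_{L^{Mr}(\bar\gamma)}\le Cp\frac{\Gamma^{38}}{m^2}\big(\sqrt\iota+a_0\iota\big)\ .
\]

\emph{High slices.} Here H\"older's inequality would lose too much. The incompatible points contribute at most $e^{\Gamma^2-\Gamma^{18}}$ to $f^{\mathrm{hi}}$, and we remove them from the slices. Let $E$ be the span of the $Ry_l$'s. Draw $z\sim\gamma$, and obtain $z'$ by resampling the projection of $z$ on $E$. Then $z'\sim\gamma$, and $z'$ is independent of $\Psi(z)$.

The event $\|z-z'\|>\Gamma^{10}$ has probability at most $e^{-\Gamma^{20}/8}$. As $\Psi\le e^{\Gamma^{17}}$ and $f^{\mathrm{hi}}\le e^{\Gamma^2}$, it contributes at most $e^{-\Gamma^{18}}$ to the norm that we are bounding. Suppose that it does not occur, that $z$ is in the support of $\pi$, that $y$ is compatible, and that $(z,y)$ is $1$-regular. Expanding $z-z'$ on the $Ry_l$'s gives
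\[
|\tau(z,y)-\tau(z',y)|\le\eta\sqrt N\,\Gamma^{10}\ ,\qquad\big|\|Rz\|^2-\|Rz'\|^2\big|\le C\Gamma^{11}/\sqrt m\ .
\]
Since $\|z\|^2\le1.6m$, the pair $(z',y)$ is $2$-regular. Applying Lemma~\ref{lem:ridge} to both pairs, we get
\[
\Theta_z(y)-1\le p\xi_{z'}(y)+p\,m^{-1/5}\big(1+\ell_{z'}(y)\big)\ .
\]
This also holds when $(z,y)$ is not $1$-regular, because then $\Theta_z(y)=0$ and $p\xi_{z'}\ge-1$. The right-hand side is independent of $\Psi(z)$, so we may apply Lemma~\ref{lem:hyper} with $b=M$. By \eqref{eq:slice}, the remaining contribution is at most
\[
Cp\sum_{a\ge a_0}\big[(aM\rho^2)^2+m^{-1/5}\big]\|\psi_a\|_{a'}\le Cp\Big[\frac{\Gamma^4}{m^2}\big(\sqrt\iota+a_1\iota\big)+\frac{\iota}{m^{11/10}}\Big]\ .
\]
We conclude by adding all the contributions, with $a_0\le m^{9/10}$ and $a_1\le m/\Gamma^7$.
\end{proof}

\subsection{Step 5: size of the ceiling}

\begin{lemma}\label{lem:iter}
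For $t\le n$ and $1\le k\le M$,
\[
\Big\|\int(\mathcal D^k\mathcal A)_t(V_t,\cdot)\,d\pi\Big\|_{L^2(\Q)}\le C\alpha^k+e^{-\Gamma^{17}}\ ,\qquad\Big\|\int\big(\mathcal A_t(V_t,\cdot)-1\big)_+d\pi\Big\|_{L^2(\Q)}\le C\kappa+e^{-\Gamma^{17}}\ .
\]
Moreover, $\mathcal E\le e^{3\Gamma^{17}}$.
\end{lemma}

\begin{proof}
We expand $(\mathcal D^k\mathcal A)_t$. A term is given by times $t=t_1>\dots>t_{k+1}\ge0$ and, for each $j\le k$, by one of the two summands of $\mathcal D$ at the index $i_j=t_{j+1}+1$. Let $\mathcal J$ be the set of those $j$ for which the first summand is chosen, and let $\phi^{(j)}$ be the corresponding density. The times cut $(0,t]$ into $k+1$ segments, each with its own record.

By the Markov property, the term is the conditional expectation given $V_t$ of $\Psi\prod_{j\in\mathcal J}f_{\phi^{(j)}}$ times some indicators. Here $\Psi$ is the product of the factors $\chi$ over the recorded points of all the segments. There are at most $(M+1)\lceil\Gamma^{13}\rceil\le\Gamma^{15}$ such points. There are at most $(2n)^M$ terms, and each is at most $e^{\Gamma^{17}+M\Gamma^2}$. Hence $\mathcal D^k\mathcal A\le e^{2\Gamma^{17}}$ for $0\le k\le M$, which proves the last claim.

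Fix a term. We call an outcome \emph{exceptional} in each of three cases:
\begin{itemize}
\item one of the states $V_{t_j}$ is rare;
\item the recorded points are not typical;
\item some $\phi^{(j)}$ gives mass larger than $e^{-\Gamma^{18}}$ to the points that are incompatible with the recorded ones.
\end{itemize}
By Bernstein's inequality, $Y_1,\dots,Y_n$ are typical outside an event of probability $2n^2e^{-\sqrt m/(C\Gamma^2)}\le e^{-3\Gamma^{18}}$. The segments are independent given the states $V_{t_j}$. So $\phi^{(j)}$ is the conditional density of $Y_{i_j}$ given all these states and all the records. As $i_j$ is not among the recorded indices, the expected incompatible mass is at most $e^{-3\Gamma^{18}}$. By Markov's inequality, the exceptional outcomes have probability at most $CMe^{-\Gamma^{18}}$. Over all the terms, they contribute at most $e^{-\Gamma^{17}}$ to the $L^2(\Q)$ norm.

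On the other outcomes, H\"older's inequality and Lemma~\ref{lem:cost} give
\[
\int\Psi\prod_{j\in\mathcal J}f_{\phi^{(j)}}\,d\pi\le C\prod_{j\in\mathcal J}\mathfrak c\big(\iota(\phi^{(j)})\big)\ .
\]
For any terminal time $t'$ and any state $v$ that is not rare, Lemma~\ref{lem:budget} yields
\[
\sum_{i\le t'}\E\big[\mathfrak c(\iota_i)+\1_{O_i\setminus O_{i-1}}\mid V_{t'}=v\big]\le p\theta\sqrt{3nS}+\frac{3pS}{\Gamma^2m}+ne^{-\Gamma^{17}}+\frac\kappa{\Gamma^{13}}\le\alpha\ .
\]
We use this to sum over $i_k$ given $V_{t_k}$, then over $i_{k-1}$ given $V_{t_{k-1}}$, and so on. This proves the first claim.

For the second claim, $\mathcal A_t-1\le\E[\Psi_0\1_{O_0}\1\{\text{some index is recorded}\}\mid V_t]$. We remove the exceptional outcomes in the same way, and apply $\int\Psi_0d\pi\le C$ and Lemma~\ref{lem:budget}.
\end{proof}

\subsection{Step 6: conclusion}

By Lemmas~\ref{lem:ridge}, \ref{lem:ceiling} and \ref{lem:iter}, the total mass missing from $\Lambda_t$ is at most
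\[
\varrho:=n\big(e^{-\Gamma^2}+C\alpha^M+e^{-\Gamma^{17}}\big)\le Cn(mn)^{-4}\ .
\]
Let $\delta$ be the maximum over $t\le n$ of the total variation distance between the two laws of $V_t$. Write $\bar\Lambda_t=\int\Lambda_td\pi$ and
\[
U_t=\int|\Lambda_t-1|\,d\pi=2\int(\Lambda_t-1)_+d\pi+1-\bar\Lambda_t\ .
\]
We have $\E(1-\bar\Lambda_t)_+^2\le\delta+\varrho$ and $\Lambda_t\le\mathcal E_t$. Hence Lemma~\ref{lem:iter} gives
\[
\|U_t\|_{L^2(\Q)}\le C(\alpha+\kappa)+\sqrt{\delta+\varrho}\ .
\]
Take $b=\Gamma^{18}$. As $\Lambda_t\le e^{3\Gamma^{17}}$, we have $\|\Lambda_t-1\|_{L^{b'}(\pi)}\le C(U_t+e^{-b})$. Lemma~\ref{lem:hyper} with $a=2$ then gives, by duality,
\begin{equation}\label{eq:pred}
\Big\|\int\Lambda_t(V_t,z)\,\xi_z\,\pi(dz)\Big\|_2\le C\rho^6+\theta(U_t+e^{-b})\ .
\end{equation}

Fix $t$ and a set $\mathcal V$ of states. Let $h_i(v)$ be the probability of reaching $\mathcal V$ at time $t$ from the state $v$ at time $i$, when the inputs have law $\gamma$. Put $g_i(v,y)=h_i(F_i(v,y))-h_{i-1}(v)$. Under $\Q$, these are the increments of a martingale with values in $[0,1]$, so that $\sum_i\E\|g_i(V_{i-1},\cdot)\|_2^2\le1$. By telescoping,
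\[
\PP_1(V_t\in\mathcal V)-\Q(V_t\in\mathcal V)=\sum_{i\le t}\E_{\PP_1}\int g_i(V_{i-1},\cdot)\,p\xi_z\,d\gamma\ .
\]
Each integral lies in $[-1,1]$, so replacing the density of $(V_{i-1},z)$ by $\Lambda_{i-1}$ changes the sum by at most $n\varrho$. The Cauchy--Schwarz inequality and \eqref{eq:pred} give
\[
\delta\le Cp\sqrt n\big[\rho^6+\theta(\alpha+\kappa)\big]+p\theta\sqrt n\sqrt{\delta+\varrho}+n\varrho\ .
\]
The middle term is at most $(np^2\theta^2+\delta+\varrho)/2$, and $p\theta\sqrt n\le\alpha$. Therefore $\delta\le Cp\sqrt n[\rho^6+\theta(\alpha+\kappa)]+3n\varrho$. As $S\le2s\Gamma^{18}$, this implies \eqref{eq:prop}. \qed

\section{Proof of the lower bound}

\subsection{Proofs of Lemmas~\ref{lem:pi} and~\ref{lem:prior}}

For Lemma~\ref{lem:pi}, rotation invariance gives
\[
\E\big[z_1^4-6z_1^2+3\,\big|\,\|z\|\big]=\frac3{m(m+2)}\big[(\|z\|^2-m-2)^2-2(m+2)\big]\ .
\]
For $r=\sqrt m$, the left-hand side of \eqref{eq:pi} is thus at most $-3/m+9q<0$. For $r=m/2$, it equals $6q+O(e^{-m/C})>0$. It is continuous in $r$, so it vanishes in between. The conditioning event has probability at least $1/C$.

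For Lemma~\ref{lem:prior}, let $j^*$ be the first index at which the bound on $\Sigma_j$ fails. The increments of $m\Sigma_j/\Delta^2$ are
\[
\frac m{\Delta^2}\,q_j\Sigma_j^{1/2}\big(I-z^{(j)}z^{(j)T}\big)\Sigma_j^{1/2}\ ,\qquad q_j\le2L^2/K\ .
\]
We have $\E_{\pi_q}zz^T=(1+O(m^{-1/2}))I$, so the total drift up to $j^*$ is $O(L^2/\sqrt m)$. Up to $j^*$, the centered increments have norm at most $B=CL^{-8}$, and the sum of their conditional variances has norm at most $v=CL^{-6}$. The matrix Freedman inequality \cite{Tro11} bounds the probability that their partial sums ever reach norm $u$ by $2m\exp(-u^2/(2v+2Bu/3))$. With $u=L^{-2}/2$, this is at most $2me^{-L^2/C}$.

For $k<j<j^*$, we have $\langle\mu_k,\mu_j\rangle=\langle\Sigma_j^{1/2}\mu_k,z^{(j)}\rangle$ and $\|\Sigma_j^{1/2}\mu_k\|^2\le C\Delta^4/m$. As $\pi_q\le C\gamma$, the bound on this inner product in (C2) fails with probability at most $Ce^{-L^2/C}$. The same is true of the bound $|\|z^{(j)}\|^2/m-1|\le L/\sqrt m$, which controls $\|\mu_j\|$. A union bound concludes. \qed

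\subsection{Proof of Theorem~\ref{thm:LB}}

The last $d-m$ coordinates are pure noise under both laws and can be generated from a seed, so we work in $\R^m$. For the unconditioned process \eqref{eq:rec}, let
\[
P_j=\sum_{k<j}w_k\N(\pm\mu_k,I)+W_j\N(0,I+\Sigma_j)\ ,
\]
so that $P_1=P_{\mathrm{null}}$. Let $\nu_j$ be the marginal law of $V_n$ when the observations are i.i.d.\ from $P_{j\wedge j^*}$.

Condition on $z^{(1)},\dots,z^{(j-1)}$, and assume that $j<j^*$. We turn each observation of Proposition~\ref{prop} into an input as follows. With probability $W_j$, we multiply it by $(I+\Sigma_j)^{1/2}$. Otherwise, we replace it by a draw from the groups already built. This uses no memory, and it produces $P_j$ under $\Q$ and $P_{j+1}$ under $\PP_1$.

Write $X=\Delta^2\vee(s/K^2)$ and $\Gamma=X^{14}$. Condition \eqref{eq:cond} implies $X\le K^{5/c}$ and $ns\le K^6X^{1-c}$. Also, $1/(2K)\le p_j\le L^2/K$ and $m\ge K/(2L^{10})$. For $c$ large, all the assumptions of Proposition~\ref{prop} therefore hold. Summing \eqref{eq:prop} over $j$, we obtain
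\[
\TV(\nu_1,\nu_{K+1})\le X^C\Big(\frac{n\sqrt s}{K^5}+\frac{s\sqrt n}{K^4}+\frac{\sqrt n}{K^3}\Big)+\frac K{m^2}\le3X^{C+1-c/2}+\frac K{m^2}\ .
\]
Conditioning on the event of Lemma~\ref{lem:prior} changes the law of the data by at most $1/K$. Removing the component of weight $W_{K+1}$ changes it by at most $nK^{-10}$. For $c$ large, the total is at most $1/\log K$. \qed

\subsection{Proof of Corollary~\ref{cor}}

(i) The prior with parameter $\sqrt2\Delta$ is the image of the prior with parameter $\Delta$ under $\mu\mapsto\sqrt2\mu$. We build two algorithms with $s$ bits for the parameter $\sqrt2\Delta$, using the usual Gaussian cloning trick. Let the $Z'_l$'s be independent standard Gaussian vectors, and let $\varepsilon'$ be a uniform sign.

The first algorithm feeds $(Y_l+Z_l')/\sqrt2$ to $\hat x$. The second does the same, except that it turns $Y_i$ into the two inputs $(Y_i+Z_i')/\sqrt2$ and $\varepsilon'(Y_i-Z'_i)/\sqrt2$.

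Under the prior, the first produces the law $\PP$, which is within $2/K$ of $\PP(\cdot\mid x=0)$. The second produces $\PP(\cdot\mid x=1)$, except that the common label has law $(w_j)$ rather than $(w_j^2/\sum_kw_k^2)$. By (C1), these two laws are within $C/L$.

Under the null, the two cloned inputs have correlation at most $\Delta^2/m$ in each of $m$ coordinates. The two streams are thus within total variation distance $C\Delta^2/\sqrt m$. It remains to apply Theorem~\ref{thm:LB} to both algorithms.

(ii) The set $\{y:\max_j|\langle y,u_j\rangle|>\Delta/2\}$ shows that each mixture $P$ of the class satisfies $\TV(P,P_{\mathrm{null}})\ge0.99$. Given the output $\hat P$, let $\hat E$ be a set that maximizes $\hat P(E)-P_{\mathrm{null}}(E)$. If $\TV(\hat P,P)\le1/4$, then $P(\hat E)-P_{\mathrm{null}}(\hat E)\ge0.49$.

We read $\lceil L\rceil$ more observations, and reject if the fraction in $\hat E$ exceeds $P_{\mathrm{null}}(\hat E)+1/4$. This test has level $O(1/L)$. If (ii) failed, its power would be at least $1/2-O(1/L)$. The extra observations and the counter are absorbed by increasing $c$, so this contradicts Theorem~\ref{thm:LB}. \qed

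\section{Proof of the upper bound}\label{sec:proofUB}

For a unit tensor $\Phi$ and $k\ge2$, hypercontractivity applied conditionally on the mean gives
\begin{equation}\label{eq:mom}
\big(\E|\langle\Phi,H_4(Y_1)\rangle|^k\big)^{1/k}\le Ck^2\Delta^4\ .
\end{equation}
For $k=2$, this also holds under $P_{\mathrm{null}}$. Both procedures use at most $K^6$ observations. With high probability, their running sums are at most $K^C$. We store each sum with $O(L)$ bits, at a precision that makes the rounding errors negligible below.

\subsection{Proof of Theorem~\ref{thm:UB}(i)}

Let $T$ and $T_0$ be the expectations of $H_4(Y_1)$ under the mixture and under $P_{\mathrm{null}}$. By (C2), the tensor $\Phi=\sum_ju_j^{\otimes4}$ satisfies
\[
\|\Phi\|_F^2\le2K\ ,\qquad\langle T,\Phi\rangle\ge\Delta^4/2\ ,\qquad\langle T_0,\Phi\rangle\le3K\Delta^4/m^2\ .
\]
Hence $\|T-T_0\|^2_F\ge\Delta^8/(CK)$.

Let $r=\lfloor s/(CL)\rfloor$. We use the seed to draw $r$ uniformly random orthonormal symmetric tensors. Let $\bar\varphi_1,\bar\varphi_2\in\R^r$ be the averages of the corresponding coordinates of $H_4(Y_i)-T_0$ over the two halves of the sample. Their common expectation $\varphi$ is zero under the null. Under the mixture, $\|\varphi\|^2\ge\delta:=r\Delta^8/(LK^5)$ with probability $1-o(1)$.

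The statistic $\langle\bar\varphi_1,\bar\varphi_2\rangle$ has expectation $\|\varphi\|^2$. By \eqref{eq:mom}, its variance is at most $C(r\Delta^{16}/n^2+\|\varphi\|^2\Delta^8/n)$. As $n\sqrt r/(LK^5)\to\infty$, thresholding it at $\delta/2$ succeeds by Chebyshev's inequality. \qed

\subsection{Proof of Theorem~\ref{thm:UB}(ii)}

Let $h=L^{13}$, $\delta=(5h)^{-5}$ and $T=\lfloor L/(4\log(5h))\rfloor$. Then $(5h)^T\le K^{1/4}$ and $\delta^T\le1/K$. By (C1)--(C3),
\[
0\le\langle A_j,A_k\rangle\le h/K\quad(j\ne k)\ ,\qquad\Big\|\sum_j\omega_jA_j\Big\|_{\op}\le h\ .
\]
In particular, the Gram matrix of the $A_j$'s has norm at most $2h$. For $t\le T+1$, we have $\omega_j^t\le1+o(1)$, and $\omega_j^t\ge1-o(1)$ if $j\le K_0$. By induction on $t\le T$, $\mathcal M^tA_k-\omega_k^tA_k$ is a combination of the $A_j$'s with coefficients in $[0,(5h)^t/K]$. Therefore
\begin{equation}\label{eq:eig}
\|\mathcal M^tA_k-\omega_k^tA_k\|_F\le K^{-1/5}\ .
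\end{equation}

\paragraph{Power iterations.} Let $G_0$ have independent standard Gaussian entries. For $t=1,\dots,T+1$, let $G_t$ be the average of $H_4(Y_i)[G_{t-1}]/(w_1\Delta^4)$ over a fresh batch of $n_0=\lceil K^4L^{c'}\rceil$ observations. The unknown factor $w_1$ only affects the scale of $G_t$, and our final rule will be scale invariant. Write $G_t=\mathcal MG_{t-1}+E_t$. We run $J=\lceil h^5\rceil$ independent copies of this recursion.

For $c'$ large, the following bounds hold with probability $1-o(1)$, for all copies, all $t$, all $k$ and all $l\le T$:
\begin{equation}\label{eq:noise}
|\langle\mathcal M^lA_k,E_t\rangle|\le\frac{2\delta}K\|G_{t-1}\|_F\ ,\qquad\|E_t\|_{\op}\le\frac\delta{\sqrt K}\|G_{t-1}\|_F\ .
\end{equation}
The first follows from \eqref{eq:mom}, from $w_1\ge1/K$, and from the Marcinkiewicz--Zygmund inequality at order $\lceil2L\rceil$. For the second, we use that independent centered symmetric $K\times K$ matrices satisfy \cite{Tro16}
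\[
\Big(\E\Big\|\sum_iX_i\Big\|_{\op}^2\Big)^{1/2}\le C\sqrt L\,\Big\|\sum_i\E X_i^2\Big\|_{\op}^{1/2}+CL\Big(\E\max_i\|X_i\|_{\op}^2\Big)^{1/2}\ .
\]
For the centered matrices $H_4(Y_i)[G]$ with $\|G\|_F=1$, \eqref{eq:mom} bounds the right-hand side by $C\Delta^4(\sqrt{n_0KL}+KL^3)$. Markov's inequality then suffices, since there are only $J(T+1)$ batches.

Let $g_k=\langle A_k,G_0\rangle$. With high probability, all $|g_k|\le C\sqrt L$ and $\|G_0\|_F\le2K$. We unroll the recursion and use \eqref{eq:eig} and \eqref{eq:noise}. With high probability, for $t\le T$,
\[
|\langle A_k,G_t\rangle-\omega_k^tg_k|\le K^{-1/6}+\frac{2\delta}K\sum_{l<t}\|G_l\|_F\ .
\]
We claim that $\|G_t\|_F\le2K\delta^t+h\sqrt K$. If this holds up to time $t$, the last display is at most $10\delta$. Then $\|\mathcal MG_t\|_F\le C\sqrt{hKL}\le h\sqrt K/2$, while $\|E_{t+1}\|_F\le\delta\|G_t\|_F$. This proves the claim by induction. Thus $\|G_T\|_F\le2h\sqrt K$, and one more use of \eqref{eq:noise} gives
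\begin{equation}\label{eq:final}
\Big\|G_{T+1}-\sum_j\omega_j^{T+1}g_jA_j\Big\|_{\op}\le12\delta h=o(1)\ .
\end{equation}

\paragraph{Labelling rule.} Let $G^{(1)},\dots,G^{(J)}$ be the final matrices of the $J$ copies. For a unit vector $u$, put
\[
\Upsilon(u)^2=\frac1J\sum_{l\le J}(u^TG^{(l)}u)^2\ ,\qquad a_j=\omega_j^{T+1}\langle u,u_j\rangle^2\ .
\]
We have $\sum_ja_j\le2h$. With high probability, the average of $g_jg_k$ over the copies is within $o(h^{-2})$ of $\1_{j=k}$ for all $j,k$. By \eqref{eq:final}, $\Upsilon(u)=\|a\|_2+o(1)$ uniformly in $u$.

The indices with $a_j\le h^{-2}$ contribute $o(1)$ to $\|a\|_2^2$. There are at most $2h^3$ other indices. By (C2), the Gram matrix of the corresponding $u_j$'s has norm $1+o(1)$, so their $a_j$'s add up to at most $1+o(1)$. Hence
\[
\Upsilon(u)^2\le\max_j\langle u,u_j\rangle^2+o(1)\ ,\qquad\Upsilon(u_k)\ge1-o(1)\quad\text{for }k\le K_0\ .
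\]
It follows that $\mathcal U=\{u:\Upsilon(u)\ge0.999\max\Upsilon\}$ contains $\pm u_k$ for all $k\le K_0$, and that each of its points is within $0.07$ of some $\pm u_j$.

Let $\hat{\mathcal U}$ be a maximal $1/2$-separated subset of $\mathcal U$. It has exactly one point near each main direction, and at most one near each other direction. We label $y$ by the point $\hat u\in\hat{\mathcal U}$ that maximizes $\langle y,\hat u\rangle$. For an observation from a main group, the expectation of this score is at least $0.99\Delta$ for its own point, and at most $0.08\Delta$ for the others. As $\Delta^2\ge c\log K$, a union bound gives an error probability of at most $K^{-10}$.

The procedure uses $J(T+1)n_0$ observations and $O(JK^2L)$ bits. \qed

\begin{thebibliography}{GHPS26}
\bibitem[ABH+20]{ABH20} H. Ashtiani, S. Ben-David, N. Harvey, C. Liaw, A. Mehrabian and Y. Plan. Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. \emph{J. ACM}, 2020.
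\bibitem[ACT20]{ACT20} J. Acharya, C. Canonne and H. Tyagi. Distributed signal detection under communication constraints. \emph{COLT}, 2020.
\bibitem[BGW20]{BGW20} M. Braverman, S. Garg and D. Woodruff. The coin problem with applications to data streams. \emph{FOCS}, 2020.
\bibitem[BHJK25]{BHJK25} R.-D. Buhai, J.-T. Hsieh, A. Jain and P. Kothari. The quasi-polynomial low-degree conjecture is false. 2025.
\bibitem[CV26a]{CV26a} A. Carpentier and N. Verzelen. Low-degree lower bounds for clustering in moderate dimension. arXiv:2602.23023.
\bibitem[CV26b]{CV26b} A. Carpentier and N. Verzelen. Low-degree polynomials lower bounds for clustering in small dimension. arXiv:2610.37272.
\bibitem[CV26c]{CV26c} A. Carpentier and N. Verzelen. The low-degree sample complexity of clustering Gaussian mixtures with more groups than dimensions. arXiv:2611.25163.
\bibitem[DH24]{DH24} R. Dudeja and D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. \emph{Ann. Statist.}, 2024.
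\bibitem[EGV24]{EGV24} B. Even, C. Giraud and N. Verzelen. Computation-information gap in high-dimensional clustering. \emph{COLT}, 2024.
\bibitem[EGV25]{EGV25} B. Even, C. Giraud and N. Verzelen. Computational lower bounds in latent models: clustering, sparse-clustering, biclustering. arXiv:2506.13647.
\bibitem[GHPS26]{GHPS26} S. Garg, J. Hastings, C. Pabbaraju and V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.
\bibitem[HP14]{HP14} M. Hardt and E. Price. The noisy power method: a meta algorithm with applications. \emph{NeurIPS}, 2014.
\bibitem[HSS19]{HSS19} S. Hopkins, T. Schramm and J. Shi. A robust spectral algorithm for overcomplete tensor decomposition. \emph{COLT}, 2019.
\bibitem[HW21]{HW21} J. Holmgren and A. Wein. Counterexamples to the low-degree conjecture. \emph{ITCS}, 2021.
\bibitem[Jan97]{Jan97} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
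\bibitem[LL22]{LL22} A. Liu and J. Li. Clustering mixtures with almost optimal separation in polynomial time. \emph{STOC}, 2022.
\bibitem[MST]{MST} Memory-sample tradeoffs in high-dimensional statistics. arXiv:2612.42591.
\bibitem[Raz18]{Raz18} R. Raz. Fast learning requires good memory: a time-space lower bound for parity learning. \emph{J. ACM}, 2018.
\bibitem[SVW16]{SVW16} J. Steinhardt, G. Valiant and S. Wager. Memory, communication, and statistical queries. \emph{COLT}, 2016.
\bibitem[Tro11]{Tro11} J. Tropp. Freedman's inequality for matrix martingales. \emph{Electron. Commun. Probab.}, 2011.
\bibitem[Tro16]{Tro16} J. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. \emph{High Dimensional Probability VII}, 2016.
\bibitem[Unr07]{Unr07} D. Unruh. Random oracles and auxiliary input. \emph{CRYPTO}, 2007.
\end{thebibliography}

\end{document}
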